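\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem*{main}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Far the Kesten--Stigum Bound Can Fail for Strand-Symmetric DNA Models with Given Base Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A letter at the root of the $d$-ary tree is passed down through a noisy channel whose second eigenvalue has modulus $\lambda$. By the Kesten--Stigum bound, deep levels remember the root when $d\lambda^2>1$. Liu and Ning proved that this bound is not sharp for the F81 model of DNA evolution under Chargaff's parity rule, provided that the G-C bias is large. We determine how far the bound can fail at large degree over all strand-symmetric rate matrices, the standard class behind the parity rule. For every G-C content, including the unbiased one, we construct irreversible matrices in this class for which the bound is not sharp for any $d\ge2$, and for which reconstruction is possible with $d\lambda^2$ of order $1/\log^2 d$. They are arbitrarily close to F81 and share its eigenvalues and base frequencies. For fixed G-C content the order $1/\log^2d$ is optimal in the class, and we give the best constant by a variational formula. A fixed strand-symmetric matrix beats the bound by an unbounded factor exactly when its slowest mode is a Jordan block whose eigenvector takes four distinct values. The examples come from a criterion for Jordan blocks that holds on every finite alphabet.

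\medskip\noindent\textbf{Keywords:} Kesten--Stigum bound; Markov random fields on trees; strand symmetry; Jordan block.

\noindent\textbf{MSC:} 60K35, 82B26, 92D15.
\end{abstract}

\section{Introduction}

\subsection{Substitution models and the reconstruction problem}

Let $Q$ be an irreducible rate matrix on a set $\mathcal C$ of $q$ states, with stationary distribution $\pi$. A branch length $t>0$ determines the channel $M=e^{tQ}$. Consider the infinite rooted tree in which each vertex has $d\ge2$ children. The root $\rho$ receives a state $\sigma_\rho$ with law $\pi$, and each child of a vertex in state $x$ independently receives state $y$ with probability $M_{xy}$. Write $\sigma(n)$ for the states on level $n$, and $\sigma^x(n)$ for their law given $\sigma_\rho=x$.

\begin{definition}
The model is \textbf{reconstructible} if, for some $x,y\in\mathcal C$, the total variation distance $d_{TV}(\sigma^x(n),\sigma^y(n))$ does not tend to $0$.
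\end{definition}

Let $\lambda$ be the largest modulus of an eigenvalue of $M$ other than $1$, and set
\[
\Lambda_d(Q)=\inf\{d\lambda^2:\ t>0,\ e^{tQ}\text{ is reconstructible on the $d$-ary tree}\}.
\]
Every channel with $d\lambda^2>1$ is reconstructible (Kesten and Stigum 1966; see Proposition 5.1 of Mossel and Peres 2003), so $\Lambda_d(Q)\le1$. The Kesten--Stigum bound is \emph{sharp} if $\Lambda_d(Q)=1$. Otherwise $1/\Lambda_d(Q)$ is the factor by which it fails. We never assume that reconstructibility is monotone in $t$.

Rescaling $Q$ does not change $\Lambda_d(Q)$. We call $Q$ \emph{normalized} if the largest real part of a nonzero eigenvalue is $-1$. In that case $\lambda=e^{-t}$.

\subsection{Existing results}

On two states, the bound is sharp for the symmetric channel (Bleher et al.\ 1995) and for nearly symmetric channels (Borgs et al.\ 2006). It is not sharp under strong asymmetry (Mossel 2001), and Liu and Ning (2018b) showed that $\pi_1\pi_2<1/6$ is enough. For the Potts model, Sly (2011) proved non-sharpness when $q\ge5$, and sharpness when $q=3$ and $d$ is large.

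The ferromagnetic four-state Potts model is the Jukes--Cantor model of DNA evolution. Mossel, Sly and Sohn (2025) proved that the bound is sharp for it at large degree, as predicted by Ricci-Tersenghi et al.\ (2019). They also showed that the bound fails for the antiferromagnet at small degree. A computer-assisted preprint of OpenAI (2026) extends sharpness for Jukes--Cantor to all $d\ge2$.

Our starting point is the work of Liu and Ning (2018a) on the F81 model of Felsenstein (1981). Label the bases A, T, G, C by $1,2,3,4$. Chargaff's parity rule asks that
\begin{equation}\label{eq:pi}
\pi=\Big(\frac\theta2,\frac\theta2,\frac{1-\theta}2,\frac{1-\theta}2\Big),\qquad 0<\theta<1,
\end{equation}
and the F81 rates are $Q_{xy}=\pi_y$ for $x\ne y$. Their theorem gives $\Lambda_d(Q)<1$ for every $d$ when $|\theta-1/2|>\sqrt3/6$. Liu and Ning (2019) also state a non-sharpness theorem for certain symmetric four-state channels with unequal in-block rates.

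All these channels are reversible. For a reversible channel the bound can fail only by a factor depending on $\pi$; see Corollary \ref{cor:norm}. The closest earlier use of irreversibility is due to Mossel (2001) and Mossel and Peres (2003), who found channels with $\lambda=0$ that are reconstructible when $d$ is large. The idea that a Jordan block can carry information invisible to the eigenvalues comes from their examples. Those channels are singular, so they are not of the form $e^{tQ}$, and the argument needs large degree. The results in this subsection serve only for comparison and are not used in our proofs.

\subsection{Motivation and the Main Theorem}

We ask how far the theorem of Liu and Ning (2018a) can be strengthened when the parity rule is kept and the F81 form of the rates is dropped. Is a G-C bias needed, and how large can the failure be?

The standard explanation of the parity rule is that mutation treats the two DNA strands alike (Sueoka 1995; Lobry 1995). Accordingly, $Q$ is \emph{strand-symmetric} if it is invariant under the simultaneous exchange $1\leftrightarrow2$, $3\leftrightarrow4$. Such matrices have six free rates, satisfy \eqref{eq:pi} for some $\theta$, and are typically irreversible. Let $\cS_\theta$ be the set of normalized irreducible strand-symmetric rate matrices with stationary distribution \eqref{eq:pi}.

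Inner products and norms are those of $L^2(\pi)$, and $f\otimes g$ denotes the operator $h\mapsto\ip gh f$. Each $Q\in\cS_\theta$ preserves the plane of \emph{odd} functions $(a,-a,b,-b)$. We call $Q$ \emph{defective} if it acts on this plane as $-I+N$ with $N\ne0$ and $N^2=0$. Then $N=f\otimes g$, where $f,g$ are odd, $\ip fg=0$ and $Qf=-f$. A defective $Q$ is \emph{separating} if $f$ takes four distinct values.

For any operator $N=f\otimes g$ with $f,g$ of mean zero, put
\begin{equation}\label{eq:kappa}
\Phi(a)=\E\Big[\E\big(g(\sigma)\mid \sqrt a\,f(\sigma)+W\big)^2\Big],\qquad
\kappa(N)=\sup_{a>0}\frac{\Phi(a)}a,
\end{equation}
where $\sigma$ has law $\pi$ and $W$ is an independent standard Gaussian. The number $\kappa(N)$ does not depend on the factorization of $N$, and $\kappa(cN)=c^2\kappa(N)$.

\begin{main}
Fix $\theta\in(0,1)$.
\begin{enumerate}[(a)]
\item Let $Q\in\cS_\theta$ be defective and separating. For every $d\ge2$, the Kesten--Stigum bound is not sharp for $Q$, nor for any rate matrix in some neighbourhood of $Q$ depending on $d$. Moreover $0<\kappa(N)<\infty$, and
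\[
\Lambda_d(Q)=\frac{4+o(1)}{\kappa(N)\log^2d}\qquad\text{as }d\to\infty.
\]
\item For every other $Q\in\cS_\theta$, we have $\inf_{d\ge2}\Lambda_d(Q)>0$.
\item Let $\kappa_\theta$ be the supremum of $\kappa(N)$ over defective $Q\in\cS_\theta$. Then $0<\kappa_\theta<\infty$, and
\[
\inf_{Q\in\cS_\theta}\Lambda_d(Q)=\frac{4+o(1)}{\kappa_\theta\log^2d}\qquad\text{as }d\to\infty.
\]
\end{enumerate}
\end{main}

Part (a) has examples for every $\theta$. Take $\phi=(2,-2,1,-1)$, $\psi=(1-\theta,\theta-1,-2\theta,2\theta)$ and $0<\varepsilon\le1/4$, and let
\begin{equation}\label{eq:example}
Q_{xy}=\pi_y\big(1+\varepsilon\,\phi(x)\psi(y)\big),\qquad x\ne y.
\end{equation}
These rates are positive and strand-symmetric. On mean-zero functions $Q=-I+\varepsilon\,\phi\otimes\psi$, and $\ip\phi\psi=0$. So $Q$ is defective and separating. It has the same eigenvalues and base frequencies as F81, and it tends to F81 as $\varepsilon\to0$. For $\theta=1/2$ the limit is Jukes--Cantor, and $\varepsilon=1/4$ gives
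\[
Q=\frac1{32}\begin{pmatrix}-22&6&4&12\\6&-22&12&4\\9&7&-26&10\\7&9&10&-26\end{pmatrix}.
\]
We make no new claim about sharpness for F81 itself, and we do not quantify the gap at small $d$.

Part (a) is a case of a theorem for arbitrary alphabets. Say that a normalized $Q$ has a \emph{dominant Jordan block of size $m\ge2$} if $-1$ is its only eigenvalue with real part $-1$, the largest Jordan block for $-1$ has size $m$, and only one block for $-1$ has that size. With $P$ the spectral projection for $-1$, we then have
\[
N:=(Q+I)^{m-1}P=f\otimes g,\qquad Qf=-f,\quad \|f\|=1,\quad \ip g1=\ip gf=0 .
\]
Let $k\ge2$ be the least integer with $\ip g{f^k}\ne0$, where $f^k$ is the pointwise power. Put $k=\infty$ if there is none. If $f$ is injective, then $1,f,\dots,f^{q-1}$ span all functions, so $k\le q-1$.

\begin{theorem}\label{thm:general}
Let $Q$ be irreducible and normalized, with a dominant Jordan block of size $m\ge2$.
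\begin{enumerate}[(i)]
\item If $k\le2m-1$, then $\Lambda_d(Q)<1$ for every $d\ge2$. If in addition $f$ is injective, then for each $d$ this inequality holds on a neighbourhood of $Q$.
\item If $k<\infty$, then $0<\kappa(N)<\infty$ and, as $d\to\infty$,
\[
\Lambda_d(Q)=(1+o(1))\,\frac{((m-1)!)^2}{\kappa(N)}\Big(\frac2{\log d}\Big)^{2m-2}.
\]
\end{enumerate}
\end{theorem}

A Jordan block alone does not force the bound to fail.

\begin{proposition}\label{prop:sharp}
There is a defective strand-symmetric $Q$, not separating, such that $\Lambda_d(Q)=1$ for all $d\ge2$.
\end{proposition}

\subsection{Proof sketch}

We follow the covariance operator $B_n$ of the posterior at the root. Suppose that $d\lambda^2=1-1/L$ and that $B_n$ has size about $1/L$ in the direction $f$. Summing statistics over the children preserves this information, up to a constant factor, for about $L$ levels. Meanwhile, multiplying statistics of different children creates information of size $L^{-k}$ per level in the direction $f^k$. After $j$ more levels, the Jordan block has turned such a contribution back towards $f$ and enlarged it by a factor $j^{2m-2}$. The total return is of order $L^{2m-1-k}$, which is much larger than $1/L$ when $k<2m$.

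In the expansion of Liu and Ning (2018a), gain and loss have the same order, so the outcome depends on the sign of a coefficient and hence on $\theta$. Here the gain wins by a power of $L$. A variance inequality with crude constants (Lemma \ref{lem:lower}) therefore suffices, and no concentration estimate is needed.

For large $d$, the relevant branch lengths are about $\frac12\log d$, and $\sqrt d\,M$ is close to a multiple of $N$ on mean-zero functions. We use a Gaussian approximation, following Sly (2011), to reduce the recursion to the scalar map $\Phi$. The identity $N^2=0$ then shows that a small amount of information must die out completely.

\subsection{Organization of the paper}

Section \ref{sec:prep} introduces $B_n$, and Section \ref{sec:rec} bounds $B_{n+1}$ in terms of $B_n$. Sections \ref{sec:amp} and \ref{sec:large} prove the two parts of Theorem \ref{thm:general}. Section \ref{sec:main} proves the Main Theorem, and Section \ref{sec:sharp} proves Proposition \ref{prop:sharp}.

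\section{Preparation}\label{sec:prep}

\subsection{Notations}

Let $\pi_*=\min_x\pi_x$, so that $\|h\|_\infty^2\le\|h\|^2/\pi_*$. Let $\cH$ be the space of real functions on $\mathcal C$ with $\pi$-mean zero, and write $\overline h=h-\ip h1$. Operators, their adjoints and their norms are taken on $\cH$, and $\preceq$ is the positive semidefinite order. The channel $M$ is a contraction of $\cH$. We set
\[
s=d\lambda^2,\qquad T=\sqrt d\,M|_{\cH}.
\]
Define a random element of $\cH$ and two operators by
\[
\xi_n(x)=\frac{\PP(\sigma_\rho=x\mid\sigma(n))}{\pi_x}-1,\qquad B_n=\E[\xi_n\otimes\xi_n],\qquad A_n=TB_nT^*.
\]
Then $\E\xi_n=0$ and $\|\xi_n\|_\infty\le1/\pi_*$. For $h\in\cH$,
\[
\ip h{B_nh}=\E\big[\E(h(\sigma_\rho)\mid\sigma(n))^2\big].
\]
Thus $B_0=I$, and the Markov property and Jensen's inequality give $B_{n+1}\preceq B_n$. We write $B=\lim B_n$ and $A=TBT^*$. Finally, let
\[
\cU_n=\{u\in\cH:\ u\otimes u\preceq B_n\}.
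\]

\subsection{Preliminary analyses}

Lower bounds on $B_n$ correspond to statistics of $\sigma(n)$. This is an instance of the factorization lemma of Douglas (1966).

\begin{lemma}\label{lem:factor}
Let $H:\mathbb R^r\to\cH$ be linear. Then $HH^*\preceq B_n$ if and only if there are centred functions $U_a$ of $\sigma(n)$, linear in $a\in\mathbb R^r$, such that
\[
\E U_a^2\le|a|^2\qquad\text{and}\qquad \E(U_a\mid\sigma_\rho)=(Ha)(\sigma_\rho).
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ send a centred function $U$ of $\sigma(n)$ to the function $x\mapsto\E(U\mid\sigma_\rho=x)$. Its adjoint is $h\mapsto\E(h(\sigma_\rho)\mid\sigma(n))$, so $B_n=\mathcal E\mathcal E^*$. The second condition says that $H=\mathcal EF$ for a contraction $F$, and this implies the first. Conversely, suppose that $|H^*h|\le\|\mathcal E^*h\|$ for all $h$. Define $F^*$ by $\mathcal E^*h\mapsto H^*h$, and by $0$ on the orthogonal complement of the range of $\mathcal E^*$. Then $F$ is a contraction and $H=\mathcal EF$.
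\end{proof}

If $U$ is a function of $\sigma(n)$, let $U^{(j)}$ be the same function evaluated on the subtree of the $j$th child of the root. It is a function of $\sigma(n+1)$ with the same law as $U$. Statistics belonging to different children are independent given $\sigma_\rho$.

\begin{lemma}\label{lem:sets}
The sets $\cU_n$ are convex, symmetric and decreasing in $n$, and $\cU_0$ is the unit ball. If $u,v\in\cU_n$, then $Mu$ and $\sqrt{\pi_*}\;\overline{(Mu)(Mv)}$ belong to $\cU_{n+1}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:factor}, $\cU_n$ is the image of a unit ball under $\mathcal E$. Together with $I=B_0\succeq B_1\succeq\cdots$, this gives the first sentence. Let $U',U''$ be statistics for $u,v$ as in that lemma. Given $\sigma_\rho$, the statistic $U'^{(1)}$ has mean $Mu$, and
\begin{equation}\label{eq:V}
V=U'^{(1)}U''^{(2)}
\end{equation}
has mean $(Mu)(Mv)$. Since $\E((U''^{(2)})^2\mid\sigma_\rho)\le1/\pi_*$, we have $\E V^2\le1/\pi_*$. Centre $V$ and apply Lemma \ref{lem:factor}.
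\end{proof}

\subsection{An equivalent condition for non-reconstruction}

\begin{lemma}\label{lem:equiv}
The model is non-reconstructible if and only if $B=0$.
\end{lemma}

\begin{proof}
We have $d_{TV}(\sigma^x(n),\sigma^y(n))=\frac12\E|\xi_n(x)-\xi_n(y)|$. The functions $\xi_n$ are uniformly bounded and have $\pi$-mean zero. Hence all these distances tend to $0$ exactly when $\operatorname{tr}B_n=\E\|\xi_n\|^2$ does.
\end{proof}

\section{Recursive formulas}\label{sec:rec}

\subsection{Distributional recursion and upper bounds}

Let $\xi^{(1)},\dots,\xi^{(d)}$ be \emph{independent} copies of $\xi_n$, and put
\[
Z(x)=\prod_{j=1}^d\big(1+M\xi^{(j)}(x)\big),\qquad Z_\pi=\ip Z1 .
\]
Then $Z(x)$ is the density of $\sigma^x(n+1)$ with respect to the product of the marginal laws on the $d$ subtrees. Bayes' formula gives
\begin{equation}\label{eq:recursion}
\ip h{B_{n+1}h}=\E\,\frac{\ip hZ^2}{Z_\pi},\qquad h\in\cH .
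\end{equation}
The kernel of $A_n$ with respect to $\pi$ is $A_n(x,y)=d\,\E[M\xi_n(x)\,M\xi_n(y)]$. It has $\pi$-mean zero in each variable, and
\begin{equation}\label{eq:moments}
|A_n(x,y)|\le\frac{\|A_n\|}{\pi_*},\qquad \E Z(x)=1,\qquad \E Z(x)Z(y)=\Big(1+\frac{A_n(x,y)}d\Big)^d.
\end{equation}

\begin{lemma}\label{lem:upper}
There is a constant $C_\pi$, depending only on $\pi$, such that
\[
B_{n+1}\preceq2A_n+C_\pi\|A_n\|^2I\qquad\text{and}\qquad\|B_{n+1}\|\le C_\pi\|A_n\|.
\]
\end{lemma}

\begin{proof}
Since $B_{n+1}\preceq I$, we may assume $\|A_n\|\le1$, and then it suffices to prove the first bound. By \eqref{eq:moments}, $\E Z(x)Z(y)=1+A_n(x,y)+O_\pi(\|A_n\|^2)$, uniformly in $d$. Hence, for a unit vector $h\in\cH$,
\[
\E\ip hZ^2=\ip h{A_nh}+O_\pi(\|A_n\|^2),\qquad \E(Z_\pi-1)^2=O_\pi(\|A_n\|^2).
\]
When $Z_\pi\ge1/2$, the integrand in \eqref{eq:recursion} is at most $2\ip hZ^2$. When $Z_\pi<1/2$, it is at most $\|h\|_\infty^2Z_\pi\le1/\pi_*$. The latter event has probability $O_\pi(\|A_n\|^2)$ by Chebyshev's inequality.
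\end{proof}

Letting $n\to\infty$ gives $\|B\|\le C_\pi\|T\|^2\|B\|$, and so a contraction criterion of a familiar kind.

\begin{corollary}\label{cor:norm}
A reconstructible model satisfies $\|T\|^2\ge1/C_\pi$. If $Q$ is reversible, then $\|T\|^2=s$, so $\Lambda_d(Q)\ge1/C_\pi$ for all $d$.
\end{corollary}

For $x\ne y$ let $e_{xy}=\mathbf 1_x/\pi_x-\mathbf 1_y/\pi_y\in\cH$, so that $\ip{e_{xy}}h=h(x)-h(y)$. In these directions no quadratic error term is needed.

\begin{lemma}\label{lem:pairs}
If $M_{xy}\ge\pi_y/2$ for all $x,y$, then $\ip{e_{xy}}{B_{n+1}e_{xy}}\le\pi_*^{-1}\ip{e_{xy}}{A_ne_{xy}}$ for all $x\ne y$.
\end{lemma}

\begin{proof}
Put $\ell=1+M\xi_n$, so that $\ell\ge1/2$, and let $r=\E\sqrt{\ell(x)\ell(y)}\le1$. We have $(\sqrt{Z(x)}+\sqrt{Z(y)})^2\le2Z_\pi/\pi_*$. Therefore \eqref{eq:recursion} gives
\[
\ip{e_{xy}}{B_{n+1}e_{xy}}\le\frac2{\pi_*}\E\big(\sqrt{Z(x)}-\sqrt{Z(y)}\big)^2=\frac2{\pi_*}(2-2r^d)\le\frac{2d}{\pi_*}(2-2r).
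\]
Finally, $2-2r=\E(\sqrt{\ell(x)}-\sqrt{\ell(y)})^2\le\frac12\E(\ell(x)-\ell(y))^2$.
\end{proof}

\subsection{A lower bound for $B_{n+1}$}

The next inequality keeps almost all of the linear term and adds a quadratic term to it.

\begin{lemma}\label{lem:lower}
Let $0\preceq K\preceq B_n$ and $u,v\in\cU_n$, with $\|K\|,\|u\|^2,\|v\|^2\le\eta$. Then
\[
B_{n+1}\succeq\frac d{1+2d\eta}\,MKM^*+\frac{\pi_*}2\,w\otimes w,\qquad w=\overline{(Mu)(Mv)}.
\]
\end{lemma}

\begin{proof}
Write $K=HH^*$, take $U_a$ from Lemma \ref{lem:factor}, and put $S_a=\sum_{j=1}^dU_a^{(j)}$. Conditional independence gives
\[
\E S_a^2\le d|a|^2+d(d-1)\|MHa\|^2\le d(1+d\eta)|a|^2 .
\]
Let $V$ be as in \eqref{eq:V}. We claim that $|\E U_a^{(j)}V|\le|a|\sqrt{\eta/\pi_*}$ for every $j$. For $j\ge3$ the expectation equals $\E[(MHa)(\sigma_\rho)V]$, and the Cauchy--Schwarz inequality applies. For $j=1$ it equals $\E[U_a^{(1)}U'^{(1)}(Mv)(\sigma_\rho)]$, and we use $\|Mv\|_\infty\le\sqrt{\eta/\pi_*}$ before Cauchy--Schwarz. The case $j=2$ is symmetric.

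Since $S_a$ is centred, for every real $b$ we obtain
\[
\operatorname{Var}(S_a+bV)\le d(1+d\eta)|a|^2+2d|a||b|\sqrt{\eta/\pi_*}+\frac{b^2}{\pi_*}\le d(1+2d\eta)|a|^2+\frac{2b^2}{\pi_*}.
\]
After centring, $S_a+bV$ has conditional mean $dMHa+bw$ given $\sigma_\rho$. Substitute $a=a'/\sqrt{d(1+2d\eta)}$ and $b=b'\sqrt{\pi_*/2}$, and apply Lemma \ref{lem:factor} in the variable $(a',b')$.
\end{proof}

\section{Amplification analysis}\label{sec:amp}

We prove Theorem \ref{thm:general}(i). Fix $d\ge2$ and assume $k\le2m-1$. For an integer $L\ge q$, choose $t$ so that $s=de^{-2t}=1-1/L$. As $L$ varies, $t$ stays in the compact interval $[\frac12\log d,\frac12\log(2d)]$. The positive constants $c,c_i,C,C_i$ in this section depend only on $Q$ and $d$, and not on $L$ or $n$. Set
\[
\widehat M=e^tM,\qquad \varrho=\frac{1-1/L}{1+2d/L},\qquad R=(m+1)L .
\]
Then $\widehat Mf=f$ and $\varrho^R\ge c_0:=(e^{-2d}/4)^{m+1}$.

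Define $p_1=f$ and $p_{j+1}=\overline{fp_j}$, and let $h=p_k$. Each $p_j$ is a monic polynomial of degree $j$ in $f$. By the minimality of $k$, $\ip gh=\ip g{f^k}\ne0$.

The first lemma says that information in the direction $f$ creates information in the direction $h$.

\begin{lemma}\label{lem:source}
Suppose that $\sqrt z\,f\in\cU_n$, where $0<z\le1/L$. Then:
\begin{enumerate}[(a)]
\item $\sqrt{\varrho z}\,f\in\cU_{n+1}$.
\item $c\,z^{j/2}p_j\in\cU_n$ for $1\le j\le\max(k,q)$.
\item If $0\preceq K\preceq B_n$ and $\|K\|\le1/L$, then $B_{n+1}\succeq\varrho\,\widehat MK\widehat M^*+c_1z^k\,h\otimes h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma \ref{lem:lower} with $K=zf\otimes f$, $u=v=0$ and $\eta=1/L$.

By the Cayley--Hamilton theorem, $M^{-1}=\sum_{j<q}\beta_jM^j$. The coefficients are bounded, because $\det M=e^{t\operatorname{tr}Q}$ is bounded below. By Lemma \ref{lem:sets}, $\cU_n$ is convex, symmetric and mapped into itself by $M$. So there is a constant $c'>0$ with $c'M^{-1}\cU_n\subseteq\cU_n$. The product rule of that lemma now gives $c'^2\sqrt{\pi_*}\,\overline{uv}\in\cU_n$ for all $u,v\in\cU_n$. Part (b) follows by induction on $j$.

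For a small enough constant $c''$, the vectors
\[
u=c''z^{1/2}M^{-1}f,\qquad v=c''z^{(k-1)/2}M^{-1}p_{k-1}
\]
therefore lie in $\cU_n$ and have squared norms at most $z\le1/L$. They satisfy $\overline{(Mu)(Mv)}=c''^2z^{k/2}h$. Lemma \ref{lem:lower} with $\eta=1/L$ gives (c).
\end{proof}

The second lemma measures how much the Jordan block returns to the direction $f$.

\begin{lemma}\label{lem:gram}
Let $G=\sum_{j=0}^{R-1}\widehat M^jh\otimes\widehat M^jh$. Then
\[
c_2L^{2m-1}f\otimes f\preceq G\preceq C_2L^{2m-1}I .
\]
\end{lemma}

\begin{proof}
The Jordan form gives $\|\widehat M^j\|\le C(1+j)^{m-1}$ on $\cH$, which proves the upper bound.

For the lower bound, define the real polynomials
\[
r(\zeta)=\prod_\mu\frac{\zeta-e^{t(\mu+1)}}{1-e^{t(\mu+1)}},\qquad
\Psi(\zeta)=r(\zeta)\,(\zeta-1)^{m-1}\Big(\frac1L\sum_{j=0}^{L-1}\zeta^j\Big)^m .
\]
The product runs over the eigenvalues $\mu\ne-1$ of $Q|_\cH$, with multiplicity. These have real part less than $-1$, so $r$ has bounded coefficients. Also $r(1)=1$ and $r(\widehat M)(I-P)h=0$. Since $(Q+I)^mP=0$, we have $(\widehat M-I)^{m-1}Ph=t^{m-1}\ip ghf$. Using $\widehat Mf=f$, we get
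\[
\Psi(\widehat M)h=t^{m-1}\ip gh\,f .
\]
On the other hand, $\Psi(\zeta)=L^{-m}r(\zeta)(\zeta^L-1)^{m-1}\sum_{j<L}\zeta^j$. So $\Psi$ has degree less than $R$, and its coefficients satisfy $|\Psi_j|\le CL^{-m}$. For every $v\in\cH$, the Cauchy--Schwarz inequality gives
\[
t^{2m-2}\ip gh^2\ip fv^2\le\Big(\sum_{j<R}\Psi_j^2\Big)\ip v{Gv}\le CL^{1-2m}\ip v{Gv}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(i)]
Put
\[
\delta=\min\Big\{1,\frac{c_0c_2}{4C_2}\Big\},\qquad f_0=\sqrt{\delta/L}\;f,\qquad z=\frac{c_0\delta}L,\qquad \omega=\frac1{C_2L^{2m}} .
\]
Since $k<2m$, we can fix $L$ so large that $c_1z^k\ge\omega$. We claim that, for every $n$,
\begin{equation}\label{eq:double}
f_0\in\cU_n\quad\Longrightarrow\quad 2f_0\in\cU_{n+R}.
\end{equation}

Assume $f_0\in\cU_n$. By Lemma \ref{lem:source}(a), $\sqrt z\,f\in\cU_{n+j}$ for $0\le j\le R$. Define
\[
K_0=0,\qquad K_{j+1}=\varrho\,\widehat MK_j\widehat M^*+\omega\,h\otimes h .
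\]
For $j\le R$ we have $K_j\preceq\omega G$, so $\|K_j\|\le1/L$ by Lemma \ref{lem:gram}. Lemma \ref{lem:source}(c) and induction then give $K_j\preceq B_{n+j}$. In particular,
\[
B_{n+R}\succeq K_R\succeq c_0\omega G\succeq\frac{c_0c_2}{C_2L}\,f\otimes f\succeq4f_0\otimes f_0 .
\]
This proves \eqref{eq:double}. As $f_0\in\cU_0$, it follows that $f_0\in\cU_{jR}$ for all $j$. Hence $B\ne0$, and Lemma \ref{lem:equiv} gives $\Lambda_d(Q)\le1-1/L$.

Now suppose that $f$ is injective, and keep $L$ and $t$ fixed. Then $p_1,\dots,p_{q-1}$ is a basis of $\cH$. By \eqref{eq:double} and Lemma \ref{lem:source}(b), there is $\varepsilon>0$ such that $f_0\in\cU_n$ implies that
\[
v_0=2f_0,\qquad v_j=\varepsilon p_j\quad(1\le j<q)
\]
all lie in $\cU_{n+R}$. We show that this implication survives perturbation.

Call a finite list $(w_i)$ in $\cH$ \emph{available} at level $n$ if $\sum_iw_i\otimes w_i\preceq B_n$. We obtained each $v_j$ from the list $(f_0)$ by a finite sequence of steps that does not depend on $n$. Each step is valid for every channel, and is of one of the following kinds:
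\begin{itemize}
\item passing to an earlier level, or applying one of the two maps of Lemma \ref{lem:sets};
\item combining available vectors with fixed coefficients whose absolute values sum to at most $1$, which is how $c'M^{-1}$ was applied;
\item multiplying a list by a fixed matrix of norm at most $1$, which covers rescaling and the extraction of $2f_0$ from the list representing $K_R$;
\item applying Lemma \ref{lem:lower}, which turns $(w_i),u,v$ into the list formed by the vectors $\sqrt{d/(1+2d\eta)}\,Mw_i$ and $\sqrt{\pi_*/2}\;\overline{(Mu)(Mv)}$.
\end{itemize}
Let $Q'$ be a rate matrix near $Q$, with stationary distribution $\pi'$. Carry out the same steps, with the same fixed coefficients, for $e^{tQ'}$ and $\pi'$. Start from $f_0'$, the function $f_0$ recentred under $\pi'$. In each use of Lemma \ref{lem:lower}, take the least admissible $\eta\ge1/L$.

Every step is continuous in $Q'$ and in its inputs. We thus obtain $\pi'$-centred vectors $v_j'$, independent of $n$ and tending to $v_j$ as $Q'\to Q$, such that $f_0'\in\cU_n'$ implies $v_j'\in\cU'_{n+R}$. For $Q'$ close enough to $Q$,
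\[
f_0'=\tfrac12v_0'+\sum_{j=1}^{q-1}\gamma_jv_j'\qquad\text{with}\quad\sum_j|\gamma_j|\le\tfrac12 .
\]
By convexity, $f_0'\in\cU_n'$ then implies $f_0'\in\cU'_{n+R}$. Since $\|f_0'\|<1$, the channel $e^{tQ'}$ is reconstructible. By continuity of eigenvalues it still has $d\lambda^2<1$.
\end{proof}

\section{Large degree analysis}\label{sec:large}

\begin{lemma}\label{lem:kappa}
Let $N=f\otimes g$ with $f,g\in\cH$ and $\|f\|=1$. The function $\Phi$ in \eqref{eq:kappa} is continuous and nondecreasing, and $\kappa(N)\le\|N\|^2/\pi_*$. If $\ip g{f^j}\ne0$ for some $j$, then $\kappa(N)>0$.
\end{lemma}

\begin{proof}
Continuity follows from dominated convergence. Monotonicity holds because decreasing $a$ amounts to adding independent Gaussian noise. The mutual information between $\sigma$ and $\sqrt af(\sigma)+W$ is at most $a/2$. Pinsker's inequality therefore gives $\Phi(a)\le a\|g\|_\infty^2\le a\|N\|^2/\pi_*$. Finally, $\Phi(a)\to\E[\E(g(\sigma)\mid f(\sigma))^2]$ as $a\to\infty$, and this limit is positive if some $\ip g{f^j}\ne0$.
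\end{proof}

\begin{proposition}\label{prop:limit}
Consider a sequence of models with a common stationary distribution $\pi$, along which $d\to\infty$ and $T\to N=f\otimes g$. Assume that $f,g\in\cH$, $\|f\|=1$ and $\ip fg=0$. If $\kappa(N)>1$, all but finitely many of the models are reconstructible. If $\kappa(N)<1$, all but finitely many are non-reconstructible.
\end{proposition}

\begin{proof}
Put $a_n=\ip g{B_ng}\in[0,\|g\|^2]$. We first show that, along the sequence,
\begin{equation}\label{eq:gauss}
\epsilon:=\sup_n|a_{n+1}-\Phi(a_n)|\longrightarrow0 .
\end{equation}
By compactness and the continuity of $\Phi$, it suffices to take a subsequence and levels $n$, depending on the model, with $a_n\to a$, and to prove that $a_{n+1}\to\Phi(a)$.

The vectors $M\xi^{(j)}$ are independent, centred, and uniformly $O(d^{-1/2})$. Their sum has covariance $A_n(x,y)$, which tends to $af(x)f(y)$. By the central limit theorem, $\sum_jM\xi^{(j)}$ converges in law to $\sqrt a\,Wf$. Also $\sum_j(M\xi^{(j)})^2\to af^2$ in probability, and $\sum_j|M\xi^{(j)}|^3\to0$. Expanding the logarithm of $Z$ gives
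\[
Z\ \Longrightarrow\ \exp\big(\sqrt a\,Wf-af^2/2\big).
\]
The limit is the vector of likelihood ratios for the Gaussian observation in \eqref{eq:kappa}. The integrand $\ip gZ^2/Z_\pi\le\|g\|_\infty^2Z_\pi$ is uniformly integrable by \eqref{eq:moments}. So \eqref{eq:recursion} gives $a_{n+1}\to\Phi(a)$, which proves \eqref{eq:gauss}.

If $\kappa(N)>1$, choose $a>0$ with $\Phi(a)>a$. Then $a_0=\|g\|^2\ge\Phi(a)>a$. Once $\epsilon\le\Phi(a)-a$, monotonicity of $\Phi$ and induction give $a_n\ge a$ for all $n$. Hence $B\ne0$.

If $\kappa(N)<1$, then $a_{n+1}\le\kappa(N)a_n+\epsilon$, so $\ip g{Bg}\le\epsilon/(1-\kappa(N))$. Since $NBN^*=\ip g{Bg}f\otimes f$, it follows that $\|A\|\to0$ along the sequence. Lemma \ref{lem:upper} gives $B\preceq2A+C_\pi\|A\|^2I$ and $\|B\|\le C_\pi\|A\|$. Conjugating the first inequality by $T$ and using $TAT^*=T^2B(T^2)^*$, we find
\[
\|A\|\le\big(2C_\pi\|T^2\|^2+C_\pi\|T\|^2\|A\|\big)\,\|A\| .
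\]
The bracket tends to $0$, because $T^2\to N^2=0$. Eventually, therefore, $A=0$ and $B=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Lemma \ref{lem:kappa} gives $0<\kappa(N)<\infty$. By the Jordan form, as $t\to\infty$,
\[
T=c(t,d)\big(N+O(1/t)\big),\qquad c(t,d)=\frac{\sqrt d\,e^{-t}t^{m-1}}{(m-1)!}.
\]
Given $c>0$, define $t_d$ by $de^{-2t_d}=c^2((m-1)!)^2(2/\log d)^{2m-2}$. Then $t_d\sim\frac12\log d$ and $c(t_d,d)\to c$. Since $c(t,d)$ decreases in $t$ for $t\ge m-1$, we also have
\begin{equation}\label{eq:sup}
\sup_{t\ge t_d}c(t,d)\longrightarrow c .
\end{equation}
If $c^2\kappa(N)>1$, Proposition \ref{prop:limit} gives reconstruction at $t=t_d$ for all large $d$.

Suppose that $c^2\kappa(N)<1$ and that, for infinitely many $d$, reconstruction holds at some $t\ge t_d$. By \eqref{eq:sup}, along a subsequence $T\to c'N$ with $0\le c'\le c$. This contradicts Proposition \ref{prop:limit}. Letting $c^2$ tend to $1/\kappa(N)$ from both sides completes the proof.
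\end{proof}

\section{Proof of the Main Theorem}\label{sec:main}

Let $Q\in\cS_\theta$. The space $\cH$ is the orthogonal sum of the odd plane and the line of \emph{even} mean-zero functions $(a,a,b,b)$. On the even line $Q$ acts as $-\alpha$, where $\alpha=Q_{13}+Q_{14}+Q_{31}+Q_{32}$. On the odd plane, in the coordinates $(h(1),h(3))$, it acts as
\[
D=\begin{pmatrix}-2Q_{12}-Q_{13}-Q_{14}&Q_{13}-Q_{14}\\ Q_{31}-Q_{32}&-2Q_{34}-Q_{31}-Q_{32}\end{pmatrix}.
\]
By normalization, $\alpha\ge1$ and both eigenvalues of $D$ have real part at most $-1$. Note also that every off-diagonal entry of $Q$ is at most $|\operatorname{tr}D|$. Operators on the odd plane are extended by $0$ on the even line.

\subsection{Part (a)}

A defective $Q$ has a dominant Jordan block of size $m=2$, with $(Q+I)P=N$. This holds whether $\alpha=1$ or $\alpha>1$. If $Q$ is separating, then $f$ is injective and $k\le3=2m-1$. Both parts of Theorem \ref{thm:general} apply. \qed

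\subsection{Part (b)}

Constants here depend only on $Q$. If $Q$ is not defective, then either $D$ is diagonalizable over $\mathbb C$ or its double eigenvalue is less than $-1$. In both cases $\|T\|^2\le Cs$, and Corollary \ref{cor:norm} gives the claim.

Suppose that $Q$ is defective and not separating. Then
\begin{equation}\label{eq:T0}
T=T_0+\sqrt s\,t\,N,\qquad \|T_0\|\le\sqrt s .
\end{equation}
Let $\mathcal F$ be the space of mean-zero functions that are constant on the level sets of $f$. Its orthogonal complement $\mathcal G$ in $\cH$ is spanned by the vectors $e_{xy}$ with $f(x)=f(y)$. Write $f=(a,-a,b,-b)$. Either $|a|=|b|$ and $\mathcal F=\mathbb Rf$, or $ab=0$ and $\mathcal F$ is spanned by $f$ and the even line. In both cases $T\mathcal F\subseteq\mathcal F$ and $g\in\mathcal G$. Hence $T^*\mathcal G\subseteq\mathcal G$. As $N^*=g\otimes f$ vanishes on $\mathcal G$, \eqref{eq:T0} gives $\|T^*h\|\le\sqrt s\,\|h\|$ for $h\in\mathcal G$.

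Let $\beta$ be the maximum of $\ip h{Bh}$ over unit vectors $h\in\mathcal G$. Since $e^{-2t}\le s$, Lemma \ref{lem:pairs} applies whenever $s$ is below a constant. Letting $n\to\infty$ in that lemma yields
\[
\beta\le C\max_{f(x)=f(y)}\ip{e_{xy}}{Be_{xy}}\le C'\max_{f(x)=f(y)}\ip{T^*e_{xy}}{BT^*e_{xy}}\le C''s\beta .
\]
For small $s$ this forces $\beta=0$, so $Bg=0$ and $NB=0$. Then $A=T_0BT_0^*$, and Lemma \ref{lem:upper} gives $\|B\|\le C_\pi s\|B\|$. Thus $B=0$ whenever $s$ is below a positive constant that does not depend on $d$. \qed

\subsection{Part (c)}

The example \eqref{eq:example} shows that $\kappa_\theta>0$. A defective $Q$ has $\operatorname{tr}D=-2$ and hence bounded entries, so $\kappa_\theta<\infty$ by Lemma \ref{lem:kappa}. If $Q$ is defective and not separating, then $g\in\mathcal G$ as above. This means $\E(g(\sigma)\mid f(\sigma))=0$, so $\kappa(N)=0$. The supremum defining $\kappa_\theta$ may therefore be taken over separating matrices, and the upper bound follows from part (a).

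For the lower bound, let $c>0$ satisfy $c^2\kappa_\theta<1$. Suppose that there is a sequence of reconstructible models, with $Q\in\cS_\theta$ and $t$ both varying, along which $d\to\infty$ and $s\le4c^2/\log^2d$. Then $s\to0$, and \eqref{eq:sup} with $m=2$ gives $\limsup\sqrt s\,t\le c$.

Let $-\mu,-\nu$ be the eigenvalues of $D$, with $1\le\operatorname{Re}\mu\le\operatorname{Re}\nu$. Put $\tau=(\mu+\nu)/2$ and $D_0=D+\tau I$ on the odd plane. Then $\|D_0\|\le C_\theta\tau$, and on that plane
\[
e^{tD}=\frac{e^{-t\mu}+e^{-t\nu}}2\,I+bD_0,\qquad b=\int_0^te^{-\mu(t-r)-\nu r}\,dr .
\]
Here $b$ is real, $(\nu-\mu)b=e^{-t\mu}-e^{-t\nu}$, and $\operatorname{Re}\nu\ge\tau\ge1$. Hence
\begin{equation}\label{eq:b}
T=\sqrt d\,bD_0+O(\sqrt s),\qquad \sqrt d\,|b|\le\sqrt s\,\min\Big\{t,\ \frac1{\tau-1},\ \frac2{|\nu-\mu|}\Big\}.
\end{equation}
By Corollary \ref{cor:norm}, $\|T\|$ is bounded away from $0$. Since $s\to0$, the second term of the minimum forces $\tau\to1$, and then the third forces $\nu-\mu\to0$.

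The matrices $Q$ are therefore bounded. Pass to a subsequence along which $Q\to Q_\infty$, $D_0\to N$ and $\sqrt d\,b\to c'$. The first term of the minimum in \eqref{eq:b} gives $|c'|\le c$. We have $N^2=0$ and $T\to c'N$, so $N\ne0$.

The limit $Q_\infty$ is a strand-symmetric rate matrix that preserves $\pi$. It acts as $-I+N$ on the odd plane, and its eigenvalue on the even line is at most $-1$. So $0$ is a simple eigenvalue, and since $\pi$ is positive, $Q_\infty$ is irreducible. Thus $Q_\infty$ is a defective member of $\cS_\theta$, and $\kappa(c'N)\le c^2\kappa_\theta<1$. This contradicts Proposition \ref{prop:limit}. Letting $c^2$ increase to $1/\kappa_\theta$ completes the proof. \qed

\section{A defective model for which the bound is sharp}\label{sec:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Encode the states $1,2,3,4$ by pairs of signs $(X,Y)=(+,+),(-,-),(+,-),(-,+)$. Let $X$ flip at rate $1/2$ and $Y$ at rate $(1-\varepsilon XY)/2$, where $\varepsilon>0$ is a small absolute constant. This chain is strand-symmetric, and
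\[
QX=-X,\qquad QY=-Y+\varepsilon X,\qquad Q(XY)=-2XY+\varepsilon .
\]
So it is normalized and defective, with $f=X$. Assume $s<1$, which implies $\lambda\le2^{-1/2}$. We show that $B=0$ by adapting the add-merge argument of Borgs et al.\ (2006).

Run the chain in continuous time along the edges, and condition on the whole trajectory of $X$. The signs $Y_v$ then form an inhomogeneous Markov chain on the tree. Let $\mu_v$ be their conditional means. We have $\mu_\rho=\varepsilon X_\rho/2$, and along an edge the mean of $Y$ solves $y'=-y+\varepsilon X$. Hence $|\mu_v|\le\varepsilon$, and $\E(Y_v\mid Y_u)-\mu_v=\lambda(Y_u-\mu_u)$ when $u$ is the parent of $v$.

As a function of $Y_v=y$, the likelihood ratio of any observation below $v$ has the form $1+\chi(y-\mu_v)$, with $\E\chi=0$ and $|\chi|\le1/(1-\varepsilon)$. Moving up an edge multiplies $\chi$ by $\lambda$.

Now merge two conditionally independent observations at a vertex with mean $\mu$. Let their coefficients be $\chi_1,\chi_2$, where the second has just moved up an edge, and let $x_i=\E\chi_i^2$. Put
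\[
r=(1-\mu^2)\chi_1\chi_2,\qquad F=\chi_1+\chi_2-2\mu\chi_1\chi_2 ,
\]
so that $|r|\le\lambda+O(\varepsilon)$. The joint law has density $1+r$ with respect to the product law, and the merged coefficient is $\chi=F/(1+r)$. Taking expectations under the product law, the merged second moment is
\begin{align*}
\E\frac{F^2}{1+r}&=\E F^2-\E[F^2r]+\E[r^2(1+r)\chi^2]\\
&\le x_1+x_2-2x_1x_2+(1+\lambda)x_1x_2+O(\varepsilon)x_1x_2\ \le\ x_1+x_2 .
\end{align*}
By induction, the coefficient at the root obtained from level $n$ has second moment at most $2s^n$. Revealing the trajectory only adds information. Therefore $\ip h{Bh}=0$ for every $h$ with $\E(h\mid X)=0$.

By reverse martingale convergence, $\xi_n$ has an almost sure limit $\xi$, with covariance $B$. We have just shown that $\xi=\chi X$ for a scalar random variable $\chi$. Let $n\to\infty$ in \eqref{eq:recursion} with $h=X$. The right side becomes the second moment obtained by merging $d$ copies of $\lambda\chi$ with $\mu=0$. The same inequality gives $\E\chi^2\le s\,\E\chi^2$, so $B=0$.
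\end{proof}

\begin{thebibliography}{99}

\bibitem{BRZ} Bleher PM, Ruiz J, Zagrebnov VA (1995) On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. J Stat Phys 79:473--482.

\bibitem{BCMR} Borgs C, Chayes J, Mossel E, Roch S (2006) The Kesten--Stigum reconstruction bound is tight for roughly symmetric binary channels. Proc 47th FOCS. arXiv:math/0604366.

\bibitem{Douglas} Douglas RG (1966) On majorization, factorization, and range inclusion of operators on Hilbert space. Proc Amer Math Soc 17:413--415.

\bibitem{F81} Felsenstein J (1981) Evolutionary trees from DNA sequences: a maximum likelihood approach. J Mol Evol 17:368--376.

\bibitem{KS} Kesten H, Stigum BP (1966) Additional limit theorems for indecomposable multidimensional Galton--Watson processes. Ann Math Statist 37:1463--1481.

\bibitem{LNa} Liu W, Ning N (2018a) Big data information reconstruction on an infinite tree for a $4\times4$-state asymmetric model with community effects. arXiv preprint, December 2018.

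\bibitem{LNb} Liu W, Ning N (2018b) Large degree asymptotics and the reconstruction threshold of the asymmetric binary channels. arXiv:1812.06039.

\bibitem{LNc} Liu W, Ning N (2019) The non-tightness of the reconstruction threshold of a 4 states symmetric model with different in-block and out-block mutations. arXiv:1906.09479.

\bibitem{Lobry} Lobry JR (1995) Properties of a general model of DNA evolution under no-strand-bias conditions. J Mol Evol 40:326--330.

\bibitem{M01} Mossel E (2001) Reconstruction on trees: beating the second eigenvalue. Ann Appl Probab 11:285--300.

\bibitem{MP} Mossel E, Peres Y (2003) Information flow on trees. Ann Appl Probab 13:817--844. Numbering as in arXiv:math/0107033.

\bibitem{MSS} Mossel E, Sly A, Sohn Y (2025) Exact phase transitions for stochastic block models and reconstruction on trees. Ann Probab 53:967--1018.

\bibitem{OAI} OpenAI (2026) The reconstruction threshold for the ferromagnetic four-state Potts model. Preprint, github.com/openai/math.

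\bibitem{RSZ} Ricci-Tersenghi F, Semerjian G, Zdeborov\'a L (2019) Typology of phase transitions in Bayesian inference problems. Phys Rev E 99:042109.

\bibitem{Sly} Sly A (2011) Reconstruction for the Potts model. Ann Probab 39:1365--1406.

\bibitem{Sueoka} Sueoka N (1995) Intrastrand parity rules of DNA base composition and usage biases of synonymous codons. J Mol Evol 40:318--325.

\end{thebibliography}

\end{document}
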